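# Optimal Convergence Rates for Regularized Bi-level Optimization under Sharp Kurdyka–Łojasiewicz Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer can make a bi-level objective sharper than a quadratic near its minimizers. This corresponds to a Kurdyka–Łojasiewicz (KŁ) parameter $\theta\in(\frac12,1)$. In this regime, a super-linear rate has been derived for a proximal bi-level algorithm from a KŁ condition on its potential function. We show that this condition forces the inner loop to be exact, and we determine what is achievable when the condition is placed on the objective itself.

With gradients and Hessian-vector products, no algorithm, even a randomized one, has a dimension-free super-linear rate. The optimal error after $N$ calls is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{N/(1-\theta)}$ up to a polynomial factor, and a single-loop algorithm attains it. With full Hessians, the optimal order of convergence is exactly $\min\{2,\frac{\theta}{1-\theta}\}$. With exact lower-level solutions, it is exactly $\frac{\theta}{1-\theta}$. For each $\theta$, all the lower bounds use one convex regularizer of one variable, built from a Cantor set. In contrast, every fixed semi-algebraic regularizer admits finite convergence.

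## 1 Introduction

Hyperparameter optimization, meta-learning and data cleaning all tune one set of variables through the solution of a training problem. With a regularizer on the tuned variables, such a task reads

$$\min_{x\in\mathbb R^d}F(x):=f(x,y^*(x))+h(x),\qquad y^*(x)=\arg\min_{y\in\mathbb R^p}g(x,y).\tag{P}$$

Here $g(x,\cdot)$ is strongly convex with condition number $\kappa$, and $h$ may be nonsmooth and nonconvex.

Chen, Kailkhura and Zhou (2022) solve (P) by proximal BiO-AIDm. Each of its iterations takes $T$ Nesterov steps on $g$, estimates the hypergradient by approximate implicit differentiation (AID), and takes a proximal step. Their Theorem 2 gives rates in terms of the KŁ parameter $\theta$ of a potential function. The fastest case is $\theta\in(\frac12,1)$, where their proof gives

$$\mathcal O\Big(\exp\Big(-\big[\tfrac1{2(1-\theta)}\big]^{k-k_0}\Big)\Big)\tag{1}$$

after $k$ iterations, with $T$ fixed.

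This result leaves two questions open. First, the potential function depends on the algorithm, so it is unclear which problems enjoy the rate (1). Second, no lower bound indicates whether the order $\frac1{2(1-\theta)}$ is the right one. **This work determines the best possible convergence rate for (P) when the objective has KŁ parameter $\theta\in(\frac12,1)$.**

### 1.1 Our Contributions

We first show that the hypothesis behind (1) can hold only if the $T$ inner steps solve the lower-level problem exactly near the limit point (Proposition 1). We therefore impose the KŁ inequality on $F$. Throughout, let

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r=\frac{\theta}{1-\theta}>1.$$

We prove matching upper and lower bounds for three oracles.

| Oracle | Optimal value of $F-F^*$ after $N$ calls | Result |
|---|---|---|
| Gradients and Hessian-vector products | $q^{N/(1-\theta)}$, up to a polynomial factor | Theorem 1 |
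| Gradients and full Hessians | $\exp(-\Theta(\min\{2,r\}^N))$ | Theorem 3 |
| Exact lower-level solutions | $\exp(-\Theta(r^N))$ | Theorem 3 |

The upper bounds allow nonconvex regularizers and non-isolated minimizers. The lower bounds hold for randomized algorithms that know $h$ completely, even when $d=1$ and $h$ is convex.

Two further results locate the obstruction. Super-linear convergence fails even when $f$ and $g$ are quadratic (Theorem 2). On the other hand, if $h$ is semi-algebraic, a finite set depending only on $h$ always contains a minimizer (Theorem 4).

### 1.2 Related Work

**Complexity of Bi-level Optimization.** Ghadimi and Wang (2018) and Ji, Yang and Liang (2021) analyzed AID. Ji and Liang (2023) and Chen, Ji and Zhang (2026) proved lower bounds for smooth convex, strongly convex and nonconvex hyper-objectives. These bounds do not reach our regime, because a nonconstant function with Lipschitz gradient cannot satisfy Assumption 3 below. Our Algorithm 1 combines the single-loop structure of Dagréou et al. (2022) with the momentum of Polyak (1964).

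**Rates under KŁ Geometry.** The order in (1) also arises in the abstract descent framework of Qian and Pan (2022). The larger order $r$ is classical for exact proximal point steps on convex problems (Kort and Bertsekas, 1976; Luque, 1984). Our contribution in the last row of the table is therefore the lower bound. Single-level lower bounds are known for $\theta=\frac12$ (Yue, Fang and Lin, 2023) and $\theta<\frac12$ (Masiha, Kiyavash and Thiran, 2026). We know of no earlier matching lower bounds for composite problems with $\theta\in(\frac12,1)$, even with one level.

**Lower Bound Techniques.** Tridiagonal quadratics, resisting oracles and hidden bumps are classical (Nemirovski and Yudin, 1983; Nesterov, 2004). Limits on the order of Newton-type methods appear in Traub and Woźniakowski (1980) and Arjevani, Shamir and Shiff (2019). Randomized lower bounds for linear systems are also known (Braverman et al., 2020; Dereziński, Epperly and Meyer, 2026). We include a short proof of one with the exact base $q$, using the Gaussian conditioning of Simchowitz, El Alaoui and Recht (2018). The new ingredient is a regularizer that transfers these obstructions to objectives with $\theta>\frac12$.

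## 2 Problem Formulation and Preliminaries

Write $\Phi(x)=f(x,y^*(x))$, so that $F=\Phi+h$. Our first two assumptions are those of Chen, Kailkhura and Zhou (2022). Convexity of $\Phi$ is not required.

**Assumption 1.** Each $g(x,\cdot)$ is $\mu$-strongly convex. The function $h$ is proper and lower semicontinuous. The function $F$ is bounded below, and its sub-level sets are bounded.

**Assumption 2.** The function $f$ is $M$-Lipschitz, and $\nabla f$ and $\nabla g$ are $L$-Lipschitz. The maps $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are Lipschitz with constants $\tau$ and $\rho$. We set $\kappa=L/\mu>1$.

Let $F^*=\min F$ and $\mathcal X^*=\arg\min F$. Put $\Delta(x)=F(x)-F^*$ and $D(x)=\operatorname{dist}(x,\mathcal X^*)$. We write $\partial$ for the limiting subdifferential.

**Assumption 3.** For some $\theta\in(\frac12,1)$ and $c>0$,

$$\Delta(x)^{1-\theta}\le c\,\operatorname{dist}(0,\partial F(x))\qquad\text{for all }x\in\operatorname{dom}F.\tag{2}$$

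Moreover, $\Delta(0)\le R$ and $\|\nabla_yg(0,0)\|\le R$.

Inequality (2) is the KŁ inequality with $\varphi(t)=\frac c\theta t^\theta$. Requiring it globally strengthens the lower bounds and makes the upper bounds uniform. We call $\theta,\mu,L,M,\tau,\rho,c,R$ the *problem constants*. The letter $C$ denotes positive quantities that depend only on them, and never on the dimensions or on $h$.

Our lower bounds hold in the normalized class $\mathcal P_{\theta,\kappa}$. It has $L=\tau=\rho=1$, $\mu=1/\kappa$, $c=20$, $R=100$ and $M=C_0$, where $C_0$ is an absolute constant fixed in Appendix D.

Define

$$v^*(x)=[\nabla_y^2g(x,y^*(x))]^{-1}\nabla_yf(x,y^*(x)),\qquad \widehat\nabla(x,y,v)=\nabla_xf(x,y)-\nabla_x\nabla_yg(x,y)\,v.$$

Then $\nabla\Phi(x)=\widehat\nabla(x,y^*(x),v^*(x))$, and $\nabla\Phi$ has a Lipschitz constant $L_\Phi$ determined by the problem constants (Ghadimi and Wang, 2018). Assumptions 1 and 2 also imply that $y^*$ and $v^*$ are $C$-Lipschitz, that $\|v^*\|\le M/\mu$, and that

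$$\|\widehat\nabla(x,y,v)-\nabla\Phi(x)\|\le C\big(\|y-y^*(x)\|+\|v-v^*(x)\|\big).\tag{3}$$

**Definition 1 (Oracles and algorithms).**

1. $\mathsf O_1(x,y,v)$ returns $f$, $g$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_yg\,v$ and $\nabla_y^2g\,v$ at $(x,y)$.
2. $\mathsf O_2(x,y)$ returns $f$, $g$, $\nabla f$, $\nabla g$, $\nabla_x\nabla_yg$ and $\nabla_y^2g$ at $(x,y)$.
3. $\mathsf O_*(x)$ returns $y^*(x)$ and $\mathsf O_2(x,y^*(x))$.

An algorithm knows $h$, the dimensions and the problem constants. Its queries, and its output $\hat x_N$ after $N$ calls, are measurable functions of the previous answers and a random seed.

The oracle $\mathsf O_1$ is the Hessian-vector product oracle of Chen, Ji and Zhang (2026).

## 3 Sharp KŁ Geometry in Bi-level Optimization

### 3.1 The Potential Function of Proximal BiO-AIDm

Let $y^T(x,y)$ be the output of $T$ Nesterov steps on $g(x,\cdot)$ from $y$, with stepsize $1/L$ and momentum $q$. The rate (1) assumes KŁ geometry of

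$$H(x,y)=F(x)+\tfrac78\|y^T(x,y)-y^*(x)\|^2.$$

Let $P_T$ be the polynomial of degree $T$ such that $y^T=P_T(\lambda)y$ when $g=\frac\lambda2y^2$.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $x^*$ be a critical point of $F$, and put $y^*=y^*(x^*)$. Suppose that $H$ satisfies the KŁ inequality near $(x^*,y^*)$ with $\theta>\frac12$. Then $y^T(x^*,y)=y^*$ for all $y$ near $y^*$. In particular, every eigenvalue of $\nabla_y^2g(x^*,y^*)$ is a root of $P_T$, and $\mu$ is not an eigenvalue.*

Thus (1) is a valid conditional statement, but its condition is rarely met. Its conclusion can also fail when only $F$ is sharp.

For an example, take $f=\sin x\sin y$, $g=\frac\mu2y^2$, $h=\theta|x|^{1/\theta}$, $L=1>\mu$ and $y_0\ne0$. Then $F=h$ satisfies (2). Proximal BiO-AIDm with outer stepsize $\beta$ produces $y_k=P_T(\mu)^ky_0$, where $0<P_T(\mu)<1$, and

$$\cos x_k\,\sin y_{k+1}=(x_k-x_{k+1})/\beta-h'(x_{k+1}).$$

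Hence $x_k$ cannot tend to $0$ super-linearly.

### 3.2 A Regularizer with a Cantor Set of Sharp Minimizers

In this example, another algorithm could simply output $0$. A lower bound for all algorithms needs many competing points, each of which can be a sharp minimizer. For $\omega\in\{-1,1\}^{\mathbb N}$, define

$$a(\omega)=\sum_{j\ge1}\omega_j4^{-j},\qquad \mathcal K=\{a(\omega)\}\subset[-\tfrac13,\tfrac13].$$

For a nonempty closed set $\mathcal E\subseteq\mathcal K$, define

$$X(t)=\int_0^t\operatorname{dist}(s,\mathcal E)^{r-1}\,ds,\qquad h_{\mathcal E}(x)=\int_0^xX^{-1}(s)\,ds.$$

**Proposition 2.** *The function $h=h_{\mathcal E}$ is well defined, convex and continuously differentiable. Let $a\in\mathcal E$, and let $\Phi\in C^1(\mathbb R)$ satisfy*

$$|\Phi'(x)+a|\le\tfrac12|x-X(a)|^{1/r}\qquad\text{for all }x.\tag{4}$$

*Then $F=\Phi+h$ has the following properties.*

1. *It is coercive with unique minimizer $X(a)$. It satisfies (2) with $c=20$, and $\Delta(0)\le100$.*
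2. *For all $x$,*

$$\Delta(x)\ge\tfrac14\big(|h'(x)-a|/96\big)^{1/(1-\theta)}.\tag{5}$$

By item 1, uncountably many slopes $-a$ give a sharp objective, all with the same constants. By item 2, an $\epsilon$-optimal point reveals the slope to accuracy $\mathcal O(\epsilon^{1-\theta})$. Each of our lower bounds hides the digits of $a$ from the oracle.

## 4 Optimal Rate with Gradients and Hessian-Vector Products

The following algorithm makes one call to $\mathsf O_1$ per iteration. Sharpness lets its outer stepsize decay without slowing convergence. As a result, the motion of $x_k$ does not disturb the two inner recursions.

> **Algorithm 1** (Single-loop proximal AID with heavy-ball momentum)
>
> **Input:** small constants $\beta_0,\gamma>0$. Set $\alpha=4/(\sqrt L+\sqrt\mu)^2$ and $\beta_k=\beta_0(k+1)^{-5}$.
>
> **Warm-up** (Lemma 3): find $x_0,y_0,v_0$ with $D(x_0)\le\beta_0\gamma$ and $\|y_0-y^*(x_0)\|+\|v_0-v^*(x_0)\|\le\gamma$. Set $y_{-1}=y_0$ and $v_{-1}=v_0$.
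>
> **For** $k=0,1,\dots$:
>
> - $y_{k+1}=y_k-\alpha\nabla_yg(x_k,y_k)+q^2(y_k-y_{k-1})$
> - $v_{k+1}=v_k-\alpha\big(\nabla_y^2g(x_k,y_k)v_k-\nabla_yf(x_k,y_k)\big)+q^2(v_k-v_{k-1})$
> - $x_{k+1}\in\operatorname{prox}_{\beta_kh}\big(x_k-\beta_k\widehat\nabla(x_k,y_k,v_k)\big)$
>
> **Output:** the latest $x_k$, or $0$ during the warm-up.

**Theorem 1.** *Let $\theta\in(\frac12,1)$, $\kappa>1$ and $N\ge1$.*

1. *For every randomized algorithm using $\mathsf O_1$, there is a problem in $\mathcal P_{\theta,\kappa}$, with $d=1$, $h=h_{\mathcal K}$ and quadratic $g$, on which*
$$\Delta(\hat x_N)\ge C_\theta^{-1}\big(\kappa^{-1}q^N\big)^{1/(1-\theta)}$$
*with probability at least $\frac13$. Here $C_\theta$ depends only on $\theta$.*
2. *Under Assumptions 1–3, for suitable $\beta_0,\gamma$ depending only on the problem constants, Algorithm 1 satisfies*
$$\Delta(\hat x_N)\le C\big(N^3q^N\big)^{1/(1-\theta)}.$$

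The two bounds determine the oracle complexity, including its leading constant.

**Corollary 1.** *Fix $\theta$ and $\kappa$. As $\epsilon\to0$, the least number of calls to $\mathsf O_1$ that guarantees $\Delta\le\epsilon$ with probability $\frac34$ throughout $\mathcal P_{\theta,\kappa}$ is*

$$(1-\theta)\,\frac{\ln(1/\epsilon)}{\ln(1/q)}+\mathcal O\big(\ln\ln(1/\epsilon)\big).$$

For large $\kappa$, the leading term is about $\frac{1-\theta}2\sqrt\kappa\ln\frac1\epsilon$. A sharper geometry therefore improves the constant in front of $\ln\frac1\epsilon$, but never replaces $\ln\frac1\epsilon$ by $\ln\ln\frac1\epsilon$. The lower bound also applies to proximal BiO-AIDm, although that algorithm solves a linear system exactly. On our instances $\nabla_x\nabla_yg=0$, so the solution of that system has no effect.

In Theorem 1, the hard problem depends on $N$, and $f$ contains a small bump. Neither feature is needed to exclude super-linear convergence.

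**Theorem 2.** *Let $y$ range over $\ell^2$, and let $d=1$ and $h=h_{\mathcal K}$. For every deterministic algorithm using $\mathsf O_1$, there are quadratic functions $f$ and $g$ such that*

$$\Delta(\hat x_N)\ge C_\theta^{-1}\big(N^{-4}q^{2N}\big)^{1/(1-\theta)}\qquad\text{for all }N\ge1.$$

*They satisfy all conditions of $\mathcal P_{\theta,\kappa}$, except that the quadratic $f$ is Lipschitz only on bounded sets.*

A statement for all $N$ requires infinite dimension, because $p$ calls to $\mathsf O_1$ simulate one call to $\mathsf O_2$.

## 5 Optimal Orders with Stronger Oracles

Full Hessians restore super-linear convergence. It suffices to use the matrix of the AID linear system for a Newton step as well. With all derivatives evaluated at $(x_k,y_k)$ and $\beta=1/(2L_\Phi)$, the update is

$$\begin{aligned}
x_{k+1}&\in\operatorname{prox}_{\beta h}\big(x_k-\beta\widehat\nabla(x_k,y_k,[\nabla_y^2g]^{-1}\nabla_yf)\big),\\
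y_{k+1}&=y_k-[\nabla_y^2g]^{-1}\big(\nabla_yg+(\nabla_x\nabla_yg)^\top(x_{k+1}-x_k)\big).
\end{aligned}\tag{6}$$

**Theorem 3.** *Put $\nu=\min\{2,r\}$ for the oracle $\mathsf O_2$, and $\nu=r$ for the oracle $\mathsf O_*$.*

1. *For every randomized algorithm, there is a problem in $\mathcal P_{\theta,\kappa}$, with $d=p=1$ and $h=h_{\mathcal K}$, on which, with probability at least $\frac12$,*
$$\Delta(\hat x_N)\ge\exp(-C\nu^N)\qquad\text{for all }N.$$
2. *Under Assumptions 1–3, the rate $\Delta(\hat x_N)\le C\exp(-\nu^N/C)$ is attained after a warm-up. For $\mathsf O_2$ it is attained by (6), and for $\mathsf O_*$ by the exact proximal gradient method.*

With exact inner solutions, the order in (1) can thus be multiplied by $2\theta$, and by no more. The hard problem for $\mathsf O_*$ has $y^*\equiv0$, so $r$ is also the optimal order for single-level composite minimization.

With $\mathsf O_2$, there is a transition at $\theta=\frac23$. Below it the upper level limits the order, and above it the lower level does. For $\theta>\frac34$, no method with one Hessian call per iteration achieves the order in (1).

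## 6 Finite Convergence for Semi-algebraic Regularizers

The last result explains why Theorems 2 and 3 need an unusual regularizer.

**Theorem 4.** *Let $h$ be semi-algebraic. There is a finite set $Z$, depending only on $h$, that meets $\mathcal X^*$ whenever Assumptions 1–3 hold. Consequently, some algorithm using only values and gradients has $\hat x_N\in\mathcal X^*$ for all sufficiently large $N$ on every such problem.*

This finite convergence is not uniform in $h$. The proof of Theorem 1(1) works unchanged with $h_{\mathcal E}$ for a two-point set $\mathcal E$ depending on $N$. For rational $\theta$, this regularizer is semi-algebraic. Corollary 1 then remains true for the subclass with semi-algebraic regularizers.

## 7 Conclusion

We determined the optimal rates for regularized bi-level optimization with KŁ parameter $\theta\in(\frac12,1)$. The optimal dimension-free rate with gradients and Hessian-vector products is linear. Hessians give order $\min\{2,r\}$, and exact lower-level solutions give order $r$. The exact polynomial factor in Theorem 1 remains open, as does the optimal base of the linear rate for quadratic $f$ and $g$.

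# Supplementary Materials

## A Proof of Proposition 1

The map $\nabla_yg$ is $C^1$. Hence $E(x,y)=y^T(x,y)-y^*(x)$ is $C^1$, and $E(x^*,y^*)=0$. Since $0\in\partial F(x^*)$, the gradient of $\frac78\|E\|^2$ at $(x^*,y)$ belongs to $\partial H(x^*,y)$. For $y$ near $y^*$, this gives

$$\operatorname{dist}(0,\partial H(x^*,y))=\mathcal O(\|E(x^*,y)\|),\qquad H(x^*,y)-H(x^*,y^*)=\tfrac78\|E(x^*,y)\|^2.$$

Wherever $E(x^*,y)\ne0$, the KŁ inequality yields $\|E\|^{2(1-\theta)}=\mathcal O(\|E\|)$. Since $2(1-\theta)<1$, this bounds $\|E\|$ away from zero. By continuity, $E(x^*,\cdot)$ vanishes near $y^*$.

Differentiating at $y^*$ gives $P_T(\nabla_y^2g(x^*,y^*))=0$. At $\lambda=\mu$, the Nesterov recursion has the double characteristic root $1-\kappa^{-1/2}$. Solving it gives

$$P_T(\mu)=\Big(1+\frac T{\sqrt\kappa+1}\Big)(1-\kappa^{-1/2})^T\in(0,1).\qquad\blacksquare$$

## B Proof of Proposition 2

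For every $n\in\mathbb Z$, the set $\mathcal K$ lies within $4^{-n}/3$ of the lattice $4^{-n}\mathbb Z$. Hence every point within $4^{-n}/12$ of $4^{-n}(\mathbb Z+\frac12)$ is at distance at least $4^{-n}/12$ from $\mathcal E$.

Given an interval of length $\ell>0$, choose $n$ with $2\cdot4^{-n}\le\ell<8\cdot4^{-n}$. The interval contains a window of such points of length $4^{-n}/6$. So $X$ increases over the interval by at least $(4^{-n}/12)^r\ge(\ell/96)^r$. Thus $X$ is an increasing homeomorphism of $\mathbb R$, and $h$ is convex and $C^1$.

Since also $\operatorname{dist}(s,\mathcal E)\le|s-a|$, we have

$$\big(|t-a|/96\big)^r\le|X(t)-X(a)|\le|t-a|^r\qquad\text{for all }t.\tag{7}$$

Put $u=|x-X(a)|$. Taking $t=h'(x)$ gives $u^{1/r}\le|h'(x)-a|\le96u^{1/r}$. By (4), $F'(x)$ has the sign of $x-X(a)$, and

$$\tfrac12u^{1/r}\le|F'(x)|\le97u^{1/r}.$$

Integrating and using $1+1/r=1/\theta$, we obtain

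$$\tfrac14u^{1/\theta}\le\Delta(x)\le97u^{1/\theta}.$$

Therefore $\Delta(x)^{1-\theta}\le10u^{1/r}\le20|F'(x)|$. Moreover, $|X(a)|\le1$ by (7), so $\Delta(0)\le97$. This proves item 1. Item 2 follows from $u\ge(|h'(x)-a|/96)^r$ and $r/\theta=1/(1-\theta)$. $\blacksquare$

## C Auxiliary Lemmas for the Upper Bounds

Assumptions 1–3 hold throughout this section. The first lemma is standard (cf. Bolte et al., 2010).

**Lemma 1.** *For all $x\in\operatorname{dom}F$, we have $D(x)\le\varphi(\Delta(x))=\frac c\theta\Delta(x)^\theta$.*

*Proof.* Otherwise, choose $\lambda\in(0,1)$ with $\lambda D(x)>\varphi(\Delta(x))$. Let $z$ minimize the lower semicontinuous coercive function $\varphi(\Delta(\cdot))+\lambda\|\cdot-x\|$. Then $\lambda\|z-x\|\le\varphi(\Delta(x))$, so $z\notin\mathcal X^*$.

Since $\varphi$ is concave, $z$ also minimizes $\varphi'(\Delta(z))F+\lambda\|\cdot-x\|$. The sum rule with a Lipschitz term (Rockafellar and Wets, 1998, Exercise 10.10) gives $\varphi'(\Delta(z))\operatorname{dist}(0,\partial F(z))\le\lambda<1$. This contradicts (2). $\blacksquare$

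**Lemma 2.** *Let $0<\beta\le1/(2L_\Phi)$, $\|G-\nabla\Phi(x)\|\le\delta$ and $x^+\in\operatorname{prox}_{\beta h}(x-\beta G)$. Put $\sigma=D(x)/\beta+\delta$. Then*

$$\|x^+-x\|\le4\beta\sigma,\qquad\Delta(x^+)\le(7c\sigma)^{1/(1-\theta)},\qquad D(x^+)\le C\sigma^r.$$

*Proof.* The proximal point exists, because $h\ge F^*-\Phi$ makes the proximal objective coercive. Put $s=\|x^+-x\|$. Compare the proximal objective at $x^+$ and at any point $u$, and use the $L_\Phi$-smoothness of $\Phi$ at both points. This gives

$$F(x^+)+\frac{s^2}{4\beta}\le F(u)+\frac3{4\beta}\|u-x\|^2+\delta\|x^+-u\|.\tag{8}$$

Take for $u$ a minimizer nearest to $x$. Then $s^2\le3D(x)^2+4\beta\delta(s+D(x))$, which implies $s\le4(D(x)+\beta\delta)=4\beta\sigma$.

The optimality condition gives $(x-x^+)/\beta-G+\nabla\Phi(x^+)\in\partial F(x^+)$. By (2),

$$\Delta(x^+)^{1-\theta}\le c\Big(\frac{3s}{2\beta}+\delta\Big)\le7c\sigma.\tag{9}$$

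Lemma 1 gives the last claim. $\blacksquare$

**Lemma 3 (Warm-up).** *For any $\epsilon>0$, each of the three oracles allows us to find $x,y,v$ such that $D(x)$, $\|y-y^*(x)\|$ and $\|v-v^*(x)\|$ are at most $\epsilon$. The number of calls depends only on $\epsilon$ and the problem constants.*

*Proof.* Choose $\epsilon'\in(0,R]$ with $\varphi(\epsilon')\le\epsilon$. Starting from $0$, take proximal steps with $\beta=1/(2L_\Phi)$ and gradient accuracy $\delta=(\epsilon')^{1-\theta}/(13c)$.

If $\Delta(x^+)>\epsilon'$, then (9) gives $s\ge8\beta\delta$. Inequality (8) with $u=x$ then gives $F(x^+)\le F(x)-8\beta\delta^2$. Hence every step satisfies

$$\Delta(x^+)\le\max\{\epsilon',\ \Delta(x)-8\beta\delta^2\}.$$

After $\lceil R/(8\beta\delta^2)\rceil$ steps, we have $\Delta\le\epsilon'$, and so $D\le\epsilon$.

By Lemmas 1 and 2, the norms of these iterates are bounded in terms of $\epsilon$ and the problem constants. The same holds for $y^*$ at these iterates, since $\|y^*(0)\|\le R/\mu$. Gradient descent on $g(x,\cdot)$, followed by gradient descent on the linear system for $v$, therefore reaches any fixed accuracy in a bounded number of calls. By (3), this supplies the required gradients and the final $y,v$. With $\mathsf O_*$, they are available directly. $\blacksquare$

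**Lemma 4.** *Let $\mu I\preceq Q\preceq LI$, $e_{-1}=e_0$ and $e_{k+1}=e_k-\alpha Qe_k+q^2(e_k-e_{k-1})+s_k$. Then*

$$\|e_k\|\le(k+1)q^k\Big(2\|e_0\|+\sum_{j<k}q^{-j-1}\|s_j\|\Big).$$

*Proof.* We have $\alpha\mu=(1-q)^2$ and $\alpha L=(1+q)^2$. Hence $(1+q^2)I-\alpha Q=2qS$ for a symmetric $S$ with $\|S\|\le1$. Let $U_m$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. By induction,

$$e_k=q^k\big(U_k(S)-qU_{k-1}(S)\big)e_0+\sum_{j<k}q^{k-1-j}U_{k-1-j}(S)s_j.$$

The claim follows from $\|U_m(S)\|\le m+1$. $\blacksquare$

## D Auxiliary Lemmas for the Lower Bounds

In all lower bound proofs, $L=1$, $\mu=1/\kappa$ and $\bar\mu=(1+\mu)/2$. We write $z=(x,y)$ and $a_n=\sum_{j\le n}\omega_j4^{-j}$.

Fix a smooth function $\chi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. On a Euclidean space of any dimension, let $\psi(z)=z_1\chi(\|z\|)$. The first three derivatives of $\psi$ are bounded in operator norm by an absolute constant $C_0\ge1$. Put $B=(4C_0)^r\ge4$ and

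$$\psi_j(z;\bar z)=B\,16^{-j}\,\psi\big(4^j(z-\bar z)/B\big).$$

This function has three properties:

- It vanishes outside the ball of radius $B4^{-j}$ around $\bar z$.
- It equals $4^{-j}(x-\bar x)$ on the concentric ball of half that radius.
- It satisfies $\|\nabla\psi_j\|\le C_04^{-j}$ and $\|\nabla^2\psi_j\|\le C_0/B$.

**Lemma 5.** *Let $g$ be independent of $x$ with minimizer $y^*$, and let $a\in\mathcal E$. Suppose that $\|\nabla f\|\le C_0$, that $\nabla f$ is $(2C_0/B)$-Lipschitz, and that $\nabla_xf(X(a),y^*)=-a$. Then (4) holds.*

*Proof.* With $u=|x-X(a)|$,

$$|\Phi'(x)+a|\le2C_0\min\{1,u/B\}\le2C_0(u/B)^{1/r}=\tfrac12u^{1/r}.\qquad\blacksquare$$

**Lemma 6.** *Let the signs $\omega_j$ be independent and uniform. Let $t$ be a function of $\omega_1,\dots,\omega_n$ and an independent seed. Then, for every integer $m\ge0$,*

$$\Pr\big(|t-a(\omega)|<\tfrac234^{-n-m}\big)\le2^{-m}.$$

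*Proof.* Two sequences that differ among their first $n+m$ signs have values at least $\frac434^{-n-m}$ apart. So, given the first $n$ signs and the seed, at most one choice of the next $m$ signs allows the event. $\blacksquare$

**Lemma 7.** *For every $N$, there are a dimension $p$, a unit vector $b$ and a random symmetric matrix $A$ with the following property. Let an algorithm query two products with $A$ in each of $N$ adaptive rounds. With probability at least $0.9$, we have $\mu I\preceq A\preceq I$, and every queried vector $y$ satisfies*

$$\|y-A^{-1}b\|\ge q^N/(20\kappa).$$

*Proof.* Let $W$ be a symmetric $p\times p$ matrix with independent centered Gaussian entries, of variance $1/p$ above the diagonal and $2/p$ on it. Put

$$t=q\Big(1-\frac1{2N}\Big),\qquad\lambda=\frac{\bar\mu}{t+t^{-1}},\qquad A=\bar\mu I-\lambda W.$$

Since $t<q$ and $q+q^{-1}=2(1+\mu)/(1-\mu)$, we have $\lambda<(1-\mu)/4$. As $p\to\infty$, $\|W\|\to2$ in probability. Hence $\mu I\preceq A\preceq I$ with probability tending to one. Below, $o(1)$ denotes convergence to zero in probability as $p\to\infty$, uniformly over algorithms.

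Fix the seed. After orthonormalizing and padding the queries, we may assume that they are orthonormal vectors $u_1,\dots,u_{2N}$. The pair $u_{2k-1},u_{2k}$ is chosen before the answers of round $k$. Let $\Pi_j$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$, and put $\xi_j=\Pi_jWu_j$. By symmetry of $W$,

$$Wu_j=\xi_j+\sum_{i<j}\langle\xi_i,u_j\rangle u_i.\tag{10}$$

Conditionally on $Wu_1,\dots,Wu_{j-1}$, the matrix $\Pi_jW\Pi_j$ has the law of $\Pi_jW'\Pi_j$, where $W'$ is an independent copy of $W$. This follows by induction from orthogonal invariance (see Simchowitz, El Alaoui and Recht, 2018). So $\xi_j$ is conditionally centered Gaussian with covariance $(\Pi_j+u_ju_j^\top)/p$.

Let $V$ and $\Xi$ have columns $u_j$ and $\xi_j$. It follows that $\Xi^\top\Xi=I+o(1)$ and $\Xi^\top b=o(1)$. Also, $\langle\xi_i,u_j\rangle=o(1)$ unless $u_j$ belongs to a later round than $u_i$. Let $J$ be the matrix $\Xi^\top V$ with those negligible entries set to zero. Then $J$ is strictly block upper triangular with $N$ blocks. Together with (10), this gives

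$$J^N=0,\qquad\|J\|\le1+o(1),\qquad\Xi^\top V=J+o(1),\qquad WV=\Xi+VJ+o(1).$$

Now let $y=Vw$ satisfy $\|Ay-b\|\le\frac12$. Then $\frac12\le\|w\|\le\frac32\kappa$. Uniformly over such $w$,

$$\begin{aligned}
\Xi^\top(Ay-b)&=\lambda\big((t+t^{-1})J-I-J^2\big)w+o(1)\\
&=-\lambda(I-tJ)(I-t^{-1}J)w+o(1).
\end{aligned}$$

Since $J^N=0$, the Neumann series terminate, and

$$\|(I-tJ)^{-1}\|\le\frac{1+o(1)}{1-t},\qquad\|(I-t^{-1}J)^{-1}\|\le\frac{(1+o(1))\,t^{1-N}}{1-t}.$$

We have $\lambda\ge t/4$, $t^N\ge q^N/2$ and $(1-t)^2\ge(1-q)^2\ge1/\kappa$. Therefore

$$\|Ay-b\|\ge\tfrac12\lambda(1-t)^2t^{N-1}-o(1)\ge\frac{q^N}{16\kappa}-o(1).$$

The last bound is trivial when $\|Ay-b\|>\frac12$. Finally, $\|y-A^{-1}b\|\ge\|Ay-b\|$, so it suffices to take $p$ large. $\blacksquare$

## E Proof of Theorem 1 and Corollary 1

**Item 1.** Take $A$ and $b$ from Lemma 7. Let $g(x,y)=\frac12y^\top Ay-b^\top y$ and $y^*=A^{-1}b$. Put $\delta=q^N/(20\kappa)$, and let $n$ be the least integer with $B4^{-n}<\delta$. Then $n\ge1$ and $4^{-n}\ge\delta/(4B)$.

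Choose $a^-,a^+\in\mathcal K$ that differ only in their $n$th sign, so that $a^+-a^-=2\cdot4^{-n}$. Define

$$f^-(z)=-a^-x,\qquad f^+(z)=-a^-x-2\psi_n\big(z;(X(a^+),y^*)\big).$$

Each $f^\pm$ satisfies the hypotheses of Lemma 5 with $a=a^\pm$. By Proposition 2, both problems belong to $\mathcal P_{\theta,\kappa}$ whenever $\mu I\preceq A\preceq I$.

Run the algorithm on $(f^-,g)$. The answer to a query $(x,y,v)$ depends on $A$ only through $Ay$ and $Av$. By Lemma 7, with probability at least $0.9$, the matrix $A$ is admissible and every query has $\|y-y^*\|\ge\delta$. On this event, $f^+=f^-$ near every query, so the two problems produce the same output $\hat x_N$.

At least one sign satisfies $|h'(\hat x_N)-a^\pm|\ge4^{-n}$. By averaging, there are a sign and a fixed admissible $A$ for which this holds with probability at least $0.45$ over the seed. Inequality (5) completes the proof.

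**Item 2.** In this part, the constants $C$ do not depend on $\beta_0$ or $\gamma$. We prove by induction on $n$ that

$$D(x_n)\le\beta_n\gamma q^n,\qquad\|x_{k+1}-x_k\|\le\gamma(k+1)^{-2}q^k\quad\text{for all }k<n.\tag{11}$$

The warm-up gives the case $n=0$. Assume (11) for some $n$. Then

$$\|x_k-x_n\|\le C\gamma(k+1)^{-2}q^k\qquad(k\le n).$$

Put $Q=\nabla_y^2g(x_n,y^*(x_n))$, $e_k=y_k-y^*(x_n)$ and $e_k'=v_k-v^*(x_n)$. Since $y^*$ and $v^*$ are Lipschitz, $\|e_0\|+\|e_0'\|\le C\gamma$.

We first bound $e_k$. It obeys the recursion of Lemma 4 with $\|s_k\|\le C(\|x_k-x_n\|+\|e_k\|^2)$. So, for a constant $C_1$ and all $k\le n$,

$$\|e_k\|\le C_1(k+1)q^k\Big(\gamma+\sum_{j<k}q^{-j}\|e_j\|^2\Big).$$

Take $\gamma$ so small that $4C_1^2\gamma\sum_{j\ge0}(j+1)^2q^j\le1$. Induction on $k$ then gives $\|e_k\|\le2C_1\gamma(k+1)q^k$ for $k\le n$.

We next bound $e_k'$. It obeys the same recursion with the perturbation

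$$s_k'=-\alpha\big(\nabla_y^2g(x_k,y_k)-Q\big)v_k+\alpha\big(\nabla_yf(x_k,y_k)-\nabla_yf(x_n,y^*(x_n))\big).$$

Hence $\|s_k'\|\le C\gamma(k+1)q^k(1+\|e_k'\|)$. If $\|e_j'\|\le1$ for all $j<k$, Lemma 4 gives $\|e_k'\|\le C\gamma(k+1)^3q^k$. For small $\gamma$, this is again at most $1$, uniformly in $k$. So the bound holds for all $k\le n$.

By (3) and (11), Lemma 2 applies to step $n$ with

$$\sigma_n\le C\gamma(n+1)^3q^n.$$

It yields

$$\|x_{n+1}-x_n\|\le C\beta_0\gamma(n+1)^{-2}q^n,\qquad D(x_{n+1})\le C\gamma^r(n+1)^{3r}q^{rn}.$$

First fix $\beta_0\le1/(2L_\Phi)$ with $C\beta_0\le1$. Since $r>1$, we can then take $\gamma$ so small that

$$C\gamma^{r-1}\sup_{n\ge0}\,(n+2)^{3r+5}q^{(r-1)n-1}\le\beta_0.$$

These choices do not depend on $n$, and they give (11) for $n+1$.

Lemma 2 now gives $\Delta(x_{n+1})\le C((n+1)^3q^n)^{1/(1-\theta)}$ for all $n$. By Lemma 3, the warm-up takes at most $C$ calls, which changes only the constant. This proves item 2.

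Corollary 1 follows by solving the two bounds for $N$. $\blacksquare$

## F Proof of Theorem 2

Put $\lambda=(1-\mu)/4$, so that $\bar\mu=\lambda(q+q^{-1})$. For $i\ge0$, define

$$n_i=\lceil\log_4q^{-2i}\rceil,\qquad d_i=q^{-2i}(a_{n_{i+1}}-a_{n_i}).$$

Then $|d_i|\le\frac13$ and $\sum_{i\ge0}d_iq^{2i}=a(\omega)$. For an orthonormal system $(u_i,u_i')_{i\ge1}$ in $\ell^2$, set

$$\begin{aligned}
g(x,y)&=\frac{\bar\mu}2\|y\|^2-\lambda\sum_{i\ge1}\big(\langle u_i,y\rangle\langle u_{i+1},y\rangle+\langle u_i',y\rangle\langle u_{i+1}',y\rangle\big)-\lambda\langle u_1+xu_1',y\rangle,\\
f(x,y)&=-d_0x-\sum_{i\ge1}d_i\langle u_i,y\rangle\langle u_i',y\rangle.
\end{aligned}$$

The function $g(x,\cdot)$ is strongly convex with constant $\bar\mu-2\lambda=\mu$. The joint Hessians of $g$ and $f$ have norms at most $\bar\mu+2\lambda=1$ and $\frac13$, respectively. Substitution shows that

$$y^*(x)=\sum_{i\ge1}q^i(u_i+xu_i'),\qquad\Phi(x)=-a(\omega)x.$$

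So Proposition 2 applies.

We build the orthonormal system during the run. After receiving the $k$th query $(x_k,y_k,v_k)$, choose orthonormal $u_k,u_k'$ by a fixed rule. They are taken orthogonal to the earlier members of the system and to all $y_j,v_j$ with $j\le k$.

Then $y_k$ and $v_k$ are orthogonal to $u_i,u_i'$ for all $i\ge k$. So the $k$th answer involves only the vectors with index $i\le k$ and the coefficients $d_i$ with $i<k$. The construction is therefore consistent, and $\hat x_N$ is a function of $\omega_1,\dots,\omega_{n_N}$.

Apply Lemma 6 with $m_N=\lceil\log_2(2N^2)\rceil$. Since $\sum_{N\ge1}2^{-m_N}\le\pi^2/12<1$, some $\omega$ satisfies

$$|h'(\hat x_N)-a(\omega)|\ge\tfrac234^{-n_N-m_N}\ge\frac{q^{2N}}{96N^4}\qquad\text{for all }N\ge1.$$

Inequality (5) completes the proof. $\blacksquare$

## G Proof of Theorem 3

**Item 1.** We use two families of problems, given by $\zeta=0$ and $\zeta=(1-\mu)/(2C_0)$. Write $a=a(\omega)$, $z^*=(X(a),\zeta a)$ and $\bar z_j=(X(a_j),\zeta a_j)$. Define

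$$f(z)=-\sum_{j\ge1}\omega_j\psi_j(z;\bar z_j),\qquad g(y)=\bar\mu\Big(\frac{y^2}2-\zeta\sum_{j\ge1}\omega_j8^{-j}\psi\big(2^j(y-\zeta a_j)\big)\Big).\tag{12}$$

The $j$th term of each sum depends only on $\omega_1,\dots,\omega_j$.

*Membership in the class.* We have $|a_j-a|\le4^{-j}/3$, so (7) gives $\|\bar z_j-z^*\|\le4^{-j}$. The Hessian of the $j$th term of $f$ is therefore supported in

$$\{B4^{-j}/4\le\|z-z^*\|\le2B4^{-j}\}.$$

Each point lies in at most two of these sets, and the series of gradients converges uniformly. Hence $\nabla f$ is $(2C_0/B)$-Lipschitz and $\|\nabla f\|\le C_0$. Since $z^*$ lies in the inner ball of every term, $\nabla_xf(z^*)=-a$.

Similarly, the third derivative of the $j$th term of $g$ is supported in

$$\{2^{-j}/3\le|y-\zeta a|\le\tfrac762^{-j}\}.$$

Again, each point lies in at most two of these sets. So $g''$ is Lipschitz with constant $2\zeta C_0\le1$. Moreover, $|g''-\bar\mu|\le\zeta C_0\le(1-\mu)/2$, and

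$$g'(\zeta a)=\bar\mu\Big(\zeta a-\zeta\sum_j\omega_j4^{-j}\Big)=0.$$

Thus $y^*=\zeta a$. By Lemma 5 and Proposition 2, the problem belongs to $\mathcal P_{\theta,\kappa}$.

*Information in one query.* To a query $z=(x,y)$ we attach a guess $t$ of $a$. Suppose that $|t-a|\ge\frac234^{-n}$.

(Case I) For $\zeta=0$, let $t=h'(x)$ and $\nu=r$. By (7), $\|z-z^*\|\ge144^{-r}4^{-rn}$. The $j$th term of $f$ vanishes near $z$ once $2B4^{-j}$ is smaller than this number.

(Case II) For $\zeta>0$, let $t=y/\zeta$ and $\nu=2$. Then $|y-y^*|\ge\frac23\zeta\,2^{-2n}$. The $j$th terms of both $f$ and $g$ vanish near $z$ once $2B2^{-j}$ is smaller than this number.

In both cases, there is a constant $C_1\ge0$ such that

$$|t-a|\ge\tfrac234^{-n}\ \Longrightarrow\ \text{all terms of (12) with }j>\nu n+C_1\text{ vanish near }z.\tag{13}$$

In Case I, a call to $\mathsf O_*$ at $x$ is a call to $\mathsf O_2$ at $(x,0)$. We use Case II for $\mathsf O_2$ when $r>2$, and Case I otherwise.

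*Growth of information.* Let $\omega$ be uniformly random. Define

$$n_0=0,\qquad m_k=k+3,\qquad n_{k+1}=\lceil\nu(n_k+m_k)+C_1\rceil.$$

Since $\sum_k(k+1)\nu^{-k}<\infty$, we have $n_k+m_k\le C\nu^k$.

Consider an auxiliary run in which call number $k$ is answered using the sums (12) truncated at $j=n_k$. In this run, $\hat x_k$ and query number $k+1$ depend only on $\omega_1,\dots,\omega_{n_k}$ and the seed. Let $t_{k+1}$ be the guess attached to that query. By Lemma 6, with probability at least $1-2\sum_{k\ge0}2^{-m_k}=\frac12$,

$$\min\big\{|h'(\hat x_k)-a|,\ |t_{k+1}-a|\big\}\ge\tfrac234^{-n_k-m_k}\qquad\text{for all }k\ge0.$$

On this event, (13) shows that every truncated answer is the true answer. So the auxiliary run is the true run, and (5) gives $\Delta(\hat x_k)\ge\exp(-C\nu^k)$ for all $k$. By Fubini's theorem, some fixed $\omega$ has this property with probability at least $\frac12$ over the seed.

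**Item 2.** For $\mathsf O_*$, put $e_k=D(x_k)$. Lemma 2 with $\delta=0$ and $\beta=1/(2L_\Phi)$ gives $e_{k+1}\le Ce_k^r$.

For $\mathsf O_2$, put $e_k=D(x_k)+\|y_k-y^*(x_k)\|$. The vector $[\nabla_y^2g]^{-1}\nabla_yf$ in (6) is within $Ce_k$ of $v^*(x_k)$. By (3) and Lemma 2,

$$\|x_{k+1}-x_k\|\le Ce_k,\qquad D(x_{k+1})\le Ce_k^r.$$

It follows that $\|y_{k+1}-y_k\|\le Ce_k$. The second line of (6) makes the linearization of $\nabla_yg$ at $(x_k,y_k)$ vanish at $(x_{k+1},y_{k+1})$. By Assumptions 1 and 2,

$$\mu\|y_{k+1}-y^*(x_{k+1})\|\le\|\nabla_yg(x_{k+1},y_{k+1})\|\le Ce_k^2.$$

For both oracles, there is thus a constant $C_2\ge1$ such that $e_{k+1}\le C_2e_k^\nu$ whenever $e_k\le1$. By Lemma 3, a bounded number of calls gives $C_2^{1/(\nu-1)}e_0\le\exp(-1)$. Then $e_k\le\exp(-\nu^k)$ for all $k$. Lemma 2 gives $\Delta(x_{k+1})\le(Ce_k)^{1/(1-\theta)}$, which proves the claim. $\blacksquare$

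## H Proof of Theorem 4

We use the stratification theorem for semi-algebraic functions (van den Dries and Miller, 1996, §4). It partitions $\operatorname{dom}h$ into finitely many connected embedded $C^2$ manifolds, called strata, with two properties. The function $h$ is $C^2$ on each stratum. A stratum that meets the closure of another stratum has strictly smaller dimension than that one. Let $Z$ contain one point from each stratum.

Let $\mathcal M$ have the largest dimension among the strata that meet $\mathcal X^*$. Take any $\bar x\in\mathcal M\cap\mathcal X^*$. Every other stratum whose closure contains $\bar x$ has larger dimension, so it misses $\mathcal X^*$. Hence all minimizers near $\bar x$ lie in $\mathcal M$.

Let $x\in\mathcal M$ be near $\bar x$, and let $x'$ be a minimizer nearest to $x$. Then $\|x'-\bar x\|\le2\|x-\bar x\|$, so $x'\in\mathcal M$. In a $C^2$ chart around $\bar x$, the restriction of $F$ to $\mathcal M$ has a Lipschitz gradient, which vanishes at $x'$. By Lemma 1,

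$$\Delta(x)=\mathcal O(\|x-x'\|^2)=\mathcal O\big(\Delta(x)^{2\theta}\big).$$

Since $2\theta>1$ and $\Delta$ is continuous on $\mathcal M$, this forces $\Delta(x)=0$ for all $x\in\mathcal M$ near $\bar x$. Thus $\mathcal M\cap\mathcal X^*$ is both open and closed in $\mathcal M$. By connectedness, $\mathcal M\subseteq\mathcal X^*$, and so $Z$ meets $\mathcal X^*$.

For the algorithm, run gradient descent on the functions $g(x,\cdot)$, $x\in Z$, in turn. Let $y_x$ be the latest point queried for $x$. Output a point of $Z$ that minimizes $f(x,y_x)+h(x)$. These finitely many estimates converge to the values $F(x)$, so the output eventually stays in $\mathcal X^*$. $\blacksquare$
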